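# PAC Prediction Sets Under Label Shift with Exponentially Many Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction sets are usually corrected for label shift by estimating one importance weight per class. This is out of reach in multi-label and sequence prediction, where a label is a vector in $[K]^L$ and almost no class is ever observed. We show that the weights are not needed. Suppose that the features at different positions are independent given the label, and that the score is a sum of $L$ bounded terms, each of which may depend arbitrarily on the whole input. Under two conditions on individual positions, we construct PAC prediction sets from polynomially many labeled source examples and $n\ge\operatorname{polylog}L$ unlabeled target examples. The target label distribution is arbitrary and need not overlap the source. The threshold, which ranges over $[0,L]$, exceeds that of an oracle at a slightly stricter error level by only $O((L/\log n)^{3/4})$. This rate is minimax optimal when $K$ is unrestricted, even if the feature distributions are known. It is optimal up to logarithms already when $K$ is polynomial in $L$.

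## 1 Introduction

Many predictions are structured: a list of diagnoses, a transcribed sequence, or a segmentation. Such a label is a vector with $L$ positions and $K$ possible symbols at each position. Its distribution can change in complicated ways after deployment, because both the frequencies of the symbols and their co-occurrences can change.

Prediction sets describe uncertainty by returning all labels whose score passes a threshold. A *probably approximately correct (PAC)* guarantee says that, with high probability over the calibration data, the set contains the true label for most test inputs (Vovk, 2012; Park et al., 2020). Si et al. (2023) obtained this guarantee under *label shift*, using labeled source data and unlabeled target data. They bound the importance weight of every class by propagating confidence intervals through the inversion of a confusion matrix.

For structured labels, that matrix has $K^L$ rows. The difficulty is statistical as well as computational: estimating the weights can take exponentially many examples (Proposition 4.3). We ask whether prediction sets can be calibrated anyway, and what it costs to have no target labels.

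Our approach estimates the distribution of the score directly. We corrupt a few random positions of each unlabeled input, run the predictor on the result, and use the withheld features to grade its output. This estimates the characteristic function of the score for a slightly noisier problem. We then extrapolate to zero corruption. No stability of the predictor is needed.

**Contributions.**

- We give a PAC prediction set algorithm for $K^L$ classes whose sample sizes are polynomial in $K$ and $L$. Its excess threshold is $O((L/\log n)^{3/4})$ (Theorem 3.5 and Corollary 3.6).
- We prove a matching lower bound, including the power of the logarithm. The exponent $3/4$ is necessary already for $K\le L^6$ (Theorem 4.1).
- We show that additivity of the score cannot be weakened to a Lipschitz condition (Proposition 4.3).

**Example.** A reader produces a noisy measurement of each of $L$ symbols, and a language model turns all the measurements into a transcript. We want a Hamming ball around the transcript that contains the true text. On a new kind of text the reader behaves as before, but the language model may correct more errors or introduce new ones. A radius valid for every text can be as large as $L$. Our algorithm finds the right radius up to a fraction $O(L^{-1/4})$ of the length, without a single transcribed document of the new kind.

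**Related work.** Lipton et al. (2018) and Azizzadenesheli et al. (2019) estimate label shift weights, and Podkopaev and Ramdas (2021) use such weights for marginal coverage. Li, Han and Ma (2026) tighten the confidence regions of Si et al. (2023). All of these methods keep one weight per class.

The closest idea to ours comes from denoising. Ordentlich (2013) adds a little noise so that a loss estimator can choose between two arbitrary denoisers for the binary symmetric channel. Everink et al. (2025) calibrate conformal sets approximately by substituting Stein's risk estimate for the loss. Adding noise and extrapolating it away is the SIMEX idea of Cook and Stefanski (1994). What is new here is a finite-sample guarantee for the whole score distribution of an arbitrary predictor, together with its minimax rate. Appendix A discusses further work.

## 2 Problem Formulation

### 2.1 Label Shift for Structured Labels

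Let $Y\in[K]^L$ be the label and $X\in\mathcal X^L$ the input, where $\mathcal X$ is a standard Borel space. We observe labeled examples from a source distribution $P$, and $n$ independent unlabeled examples from a target distribution $Q$.

**Assumption 2.1 (Label shift with factorized features).** Under both $P$ and $Q$, given $Y=y$, the features $X_1,\dots,X_L$ are independent and $X_l\sim P_l(\cdot\mid y_l)$.

Nothing is assumed about the distribution of $Y$ under $Q$. From the source we only need enough examples of each symbol at each position, which $K$ distinct label vectors can supply.

Fix base classifiers $g_l:\mathcal X\to[K]$, and write $g(x)=(g_l(x_l))_{l\le L}$. Let $\mathbf C_l(a,a')=P_l(g_l=a'\mid a)$ be the $K\times K$ confusion matrix at position $l$. For matrices, $\|\cdot\|_\infty$ is the largest absolute row sum.

**Assumption 2.2.** Each $\mathbf C_l$ is invertible, with $\|\mathbf C_l^{-1}\|_\infty\le\kappa$.

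The last assumption says that the base classifier errs on ambiguous features. Define its error measure by
$$\mu_l(dx)=\frac1K\sum_{a}\mathbf 1\{g_l(x)\ne a\}\,P_l(dx\mid a).$$

**Assumption 2.3.** For every $l$ and $a$, the measure $\mu_l$ has a density with respect to $P_l(\cdot\mid a)$ whose $L^2(P_l(\cdot\mid a))$ norm is at most $V-1$.

The bounds $\kappa$ and $V$ are given to the algorithm. In multi-label classification, where $K=2$, Assumption 2.3 holds automatically for the maximum likelihood classifier. Indeed, $\mu_l$ is then half the minimum of the two class-conditional measures, so $V=3/2$ works.

A second example is the *erasure channel*, where $X_l$ equals $Y_l$ or a blank $*$ with probability $1/2$ each. With $g_l(a)=a$ and $g_l(*)=1$, it satisfies both assumptions with $\kappa=3$ and $V=2$ for every $K$.

### 2.2 PAC Prediction Sets and Excess Threshold

We are given an *additive score* and the associated prediction sets
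$$s(x,y)=\sum_{l=1}^L s_l(x,y_l),\quad 0\le s_l\le1,\qquad C_\tau(x)=\{y: s(x,y)\le\tau\}.$$
Each $s_l$ is an arbitrary measurable function of the *entire* input. The Hamming distance to the output of any predictor is one such score. The score and the base classifiers are fixed before calibration.

Define the target error and the oracle threshold by
$$R(\tau)=Q[s(X,Y)>\tau],\qquad \tau^*(\varepsilon)=\min\{\tau\ge0:R(\tau)\le\varepsilon\}.$$
Given $0<\gamma<\varepsilon<1$ and $\delta\in(0,1)$, we seek a threshold $\hat\tau$ such that, for every $Q$,
$$\mathbb P\big[\tau^*(\varepsilon)\le\hat\tau\le\tau^*(\varepsilon-\gamma)+\mathcal E\big]\ge1-\delta.\tag{1}$$
The first inequality is the PAC guarantee $Q[Y\in C_{\hat\tau}(X)]\ge1-\varepsilon$. We call $\mathcal E$ the *excess threshold*.

For Hamming balls, $|C_{\tau+\mathcal E}(x)|\le(KL)^{\lceil\mathcal E\rceil}|C_\tau(x)|$. So when $\mathcal E\log(KL)=o(L)$, the log-size per position is asymptotically no larger than the oracle's.

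Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

## 3 Algorithm

The algorithm estimates the characteristic function $\psi(\omega)=\mathbb E_Q\,e^{i\omega s(X,Y)}$ on an interval $|\omega|\le\Omega$. This determines $R$ at resolution about $1/\Omega$.

Two costs decide how large $\Omega$ can be. If we corrupt a fraction $\rho$ of the positions, then grading the predictor from those positions takes $\exp(O(L\omega^2/\rho))$ examples. Undoing the corruption takes $\exp(O(L\rho^2))$ examples. Setting both exponents to order $\log n$ gives $\Omega\asymp(\log n/L)^{3/4}$.

### 3.1 Probing One Position

A *probe* for position $l$ is a randomized map from a feature $x$ to a pair $(\tilde X,A)\in\mathcal X\times\mathbb R^K$. Here $\tilde X$ replaces $x$, and $A$ records signed evidence about the symbol.

Let $B,V\ge1$. We call the map a *$(B,V,\zeta)$-probe* if the following hold for every $a$, when its input is drawn from $P_l(\cdot\mid a)$.

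- **(P1)** $\|A\|_1\le B$.
- **(P2)** $\tilde X$ has a density $v_l(\cdot,a)$ with respect to $P_l(\cdot\mid a)$, and $\int v_l(x,a)^2P_l(dx\mid a)\le V^2$.
- **(P3)** With $\lambda_l(x,a,a')=v_l(x,a)\,\mathbb E[A_{a'}\mid\tilde X=x]$,
$$\int\sum_{a'\ne g_l(x)}\big|\lambda_l(x,a,a')-\mathbf 1\{a'=a\}\big|\,P_l(dx\mid a)\le\zeta.$$

**Probes from source data.** Suppose that each pair $(l,a)$ occurs in at least $2m$ source examples, and condition on the source labels. Use $m$ examples of each pair to form the empirical confusion matrices $\hat{\mathbf C}_l$.

To probe $x$, draw a uniform symbol $a^\circ$, and take an unused source feature $x^\circ$ that has symbol $a^\circ$ at position $l$. Return
$$(\tilde X,A)=\begin{cases}\big(x^\circ,\ K\,\hat{\mathbf C}_l^{-1}(g_l(x),a^\circ)\,e_{a^\circ}\big)&\text{if }g_l(x^\circ)\ne a^\circ,\\ (x,\ 0)&\text{otherwise,}\end{cases}\tag{2}$$
where $e_a$ is a standard basis vector. No densities are estimated.

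**Lemma 3.1 (Probes from source data).** Let $\eta=(\sqrt K+\sqrt{2\log(KL/\delta)})/\sqrt m$, and suppose $2\kappa\eta\le1$. Under Assumptions 2.1–2.3, with probability at least $1-\delta$ over the matrices $\hat{\mathbf C}_l$, the map (2) is a $(2\kappa K,V,2\kappa\eta)$-probe for every $l$.

The proof is in Appendix B.

**Probes for known noise.** The factor $K$ can sometimes be avoided. Suppose that with a known probability $\beta$ the feature is drawn from a known distribution $\nu$ that ignores the symbol, and that otherwise $g_l$ classifies it correctly. This covers erasures and symmetric noise.

With probability $\beta$, let the probe return $\tilde X\sim\nu$ and $A=\mathbf C_l^{-1}(g_l(x),\cdot)$. Otherwise let it return $(x,0)$. Then $v_l\le2$, and
$$\lambda_l(x,a,a')P_l(dx\mid a)=\mathbf 1\{a'=a\}\,\beta\nu(dx).$$
Since $P_l(\cdot\mid a)=\beta\nu$ on $\{g_l\ne a\}$, this is a $(\kappa,\sqrt2,0)$-probe.

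### 3.2 Estimating the Characteristic Function

Take a target input $X$ and a rate $r\in(0,1)$. Put each position into a set $M$ independently with probability $r$. Probe the positions in $M$ independently, obtaining pairs $(\tilde X_l,A_l)$. Let $X'$ be $X$ with $X_l$ replaced by $\tilde X_l$ for $l\in M$.

Write $\Delta_l(x,a)=s_l(x,a)-s_l(x,g_l(x_l))\in[-1,1]$, and define
$$W_r(\omega)=e^{i\omega s(X',g(X'))}\prod_{l\in M}\Big[1+\frac{1-r}{r}\sum_{a}A_{l,a}\big(e^{i\omega\Delta_l(X',a)}-1\big)\Big].\tag{3}$$

**Lemma 3.2 (Effect of corruption).** Suppose that Assumption 2.1 holds and that every position has a $(B,V,\zeta)$-probe. For each real $|\omega|\le1$ there is a polynomial $\Phi_\omega$ with $\Phi_\omega(0)=\psi(\omega)$ such that, for all $r\in(0,1)$ and $z\in\mathbb C$:

1. $|\mathbb EW_r(\omega)-\Phi_\omega(r)|\le(1+\zeta)^L-1$;
2. $\mathbb E|W_r(\omega)|^2\le\exp(2LB^2\omega^2/r)$;
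3. $|\Phi_\omega(z)|\le\exp(L|\omega||z|+2LV^2|z|^2)$.

The proof is in Appendix C. The triangle inequality alone would give exponents of order $L|\omega|$ and $L|z|$ in the last two bounds. Both of these first-order terms cancel, whatever the predictor does.

To remove the corruption, fix an integer $k\le L$ and set
$$\rho=\frac{1}{300V}\sqrt{\frac kL},\qquad \Omega=\frac1B\sqrt{\frac{k\rho}{L}},\qquad \rho_j=\Big(1+\frac jk\Big)\rho,\qquad c_j=\prod_{\substack{0\le j'\le k\\ j'\ne j}}\frac{\rho_{j'}}{\rho_{j'}-\rho_j}.\tag{4}$$
From one target input, with fresh probes for each $j$, compute
$$Z(\omega)=\sum_{j=0}^kc_jW_{\rho_j}(\omega).\tag{5}$$

**Lemma 3.3 (Extrapolation).** In the setting of Lemma 3.2, let $2\le k\le L$, $L\zeta\le e^{-4k}$ and $|\omega|\le\Omega$. Then
$$|\mathbb EZ(\omega)-\psi(\omega)|\le2e^{-k},\qquad \mathbb E|Z(\omega)|^2\le30^{2k}.$$

### 3.3 Overall Algorithm

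We pass from $\psi$ to $R$ with a standard approximation of a step function. Put $\omega_j=\pi j/(2L)$ and
$$w=20\lceil\log(20/\gamma)\rceil/\Omega.$$

**Lemma 3.4 (Approximate step).** If $w\le L/2$, there is an explicit function $F(t)=\sum_{|j|\le J}f_je^{i\omega_jt}$ with values in $[0,1]$ such that:

- $J\le L$, $\omega_J\le\Omega$ and $\sum_j|f_j|\le\log(4L)$;
- $F\ge1-\gamma/4$ on $[w,3L/2]$, and $F\le\gamma/4$ on $[-3L/2,-w]$.

> **Algorithm 1: PAC prediction sets for structured labels.**
>
> 1. If $w>L/2$, return $\hat\tau=L$.
> 2. Form $b=\lceil8\log(2L/\delta)\rceil$ disjoint blocks of $\lceil e^{9k}\rceil$ target inputs.
> 3. For each input, compute $Z(\omega_1),\dots,Z(\omega_J)$ by (5), using the same probe outputs for all frequencies.
> 4. Let $\hat\psi_j$ be the median of the block means of $Z(\omega_j)$, taken separately for real and imaginary parts. Set $\hat\psi_0=1$ and $\hat\psi_{-j}=\overline{\hat\psi_j}$.
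> 5. Set $\hat R(t)=\sum_{|j|\le J}f_je^{-i\omega_jt}\hat\psi_j$.
> 6. Return $\hat\tau=w+\min\{t\in[0,3L/2]:\hat R(t)\le\varepsilon-\gamma/2\}$, or $L$ if this set is empty.

The predictor is run $k+1$ times per target input. At test time it is run on the uncorrupted input.

**Theorem 3.5 (PAC prediction sets for structured labels).** Suppose that Assumption 2.1 holds and that every position has a $(B,V,\zeta)$-probe. Let $k$ be an integer with
$$\log\frac{20\log(4L)}{\gamma}\le k\le L,\qquad n\ge b\lceil e^{9k}\rceil,\qquad L\zeta\le e^{-4k}.$$
Then, for every additive score and every target label distribution, Algorithm 1 satisfies (1) with
$$\mathcal E=700\,B\sqrt V\,\Big\lceil\log\frac{20}\gamma\Big\rceil\Big(\frac Lk\Big)^{3/4}.$$

Combining this with Lemma 3.1 gives a guarantee when the feature distributions are unknown.

**Corollary 3.6.** Suppose that Assumptions 2.1–2.3 hold, and that each pair $(l,a)$ occurs in at least $2m$ source examples. Let $N$ satisfy
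$$\Big(\frac{C\log(4L/\delta)}\gamma\Big)^{C}\le N\le\min\Big\{n,\ \frac{m}{\kappa^2KL^2},\ e^L\Big\}.$$
Run Algorithm 1 with the probes (2) and $k=\lfloor(\log N)/20\rfloor$. With probability at least $1-2\delta$,
$$\tau^*(\varepsilon)\le\hat\tau\le\tau^*(\varepsilon-\gamma)+C\kappa K\sqrt V\,\log\frac2\gamma\,\Big(\frac L{\log N}\Big)^{3/4}.$$

Lemmas 3.3 and 3.4, the theorem and the corollary are proved in Appendix D.

## 4 Lower Bounds

### 4.1 The Exponent 3/4 Is Necessary

A sum of $L$ independent bounded terms fluctuates on the scale $\sqrt L$, so one might expect an excess of that order. The next result shows that it is larger. It applies to every algorithm, including those given the channel, the score and unlimited source data.

**Theorem 4.1 (Lower bound).** Consider the erasure channel. Let $\varepsilon,\delta\in(0,2/5]$ and $2\le n\le\exp(cL^{1/3})$. There are an alphabet size $K$, an additive score and target distributions $Q^0,Q^1$ with the following property. Every algorithm that is $(\varepsilon,\delta)$-PAC under $Q^1$ satisfies
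$$\hat\tau>\tau^*(3\varepsilon/4)+\mathcal E$$
with probability at least $1/2$ under $Q^0$. One can take either

- **(a)** $\mathcal E=c\,(L/\log n)^{3/4}$, with $K$ finite; or
- **(b)** $\mathcal E=c\,L^{3/4}/\big((\log n)^{5/4}\log L\big)$, with $K\le L^6$.

The proof is in Appendix E. Both constructions hide a scalar parameter in the label. The observed positions together carry only about $\sqrt{L\log n}$ units of information about it. Each erased position would nonetheless be informative in combination with the observed ones, and an additive score can collect these contributions.

The erasure channel has a $(3,\sqrt2,0)$-probe for every $K$. Theorem 3.5 with $k=\lfloor(\log n)/20\rfloor$ therefore matches part (a).

**Corollary 4.2 (Minimax rate).** Fix $\varepsilon,\delta\in(0,2/5]$ and $\gamma=\varepsilon/4$. For the erasure channel, let $\mathcal E^*(L,n)$ be the infimum of the values $\mathcal E$ for which (1) is achievable for every $K$ and every additive score. If
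$$\big(C\log(4L/\delta)/\varepsilon\big)^C\le n\le\exp(cL^{1/3}),$$
then
$$c\Big(\frac L{\log n}\Big)^{3/4}\le\mathcal E^*(L,n)\le C\log\frac1\varepsilon\,\Big(\frac L{\log n}\Big)^{3/4}.$$

### 4.2 Importance Weights and General Scores

**Proposition 4.3.** Let $L$ be a multiple of $4$, let $K\ge L$ be prime, and consider the erasure channel. There are two label distributions whose supports are at Hamming distance at least $L/4$, and whose input distributions are within $e^{-L/8}$ in total variation.

*Proof.* Evaluate polynomials over $\mathbb F_K$ at $L$ distinct points. Use a uniform polynomial of degree below $3L/4$ for the first distribution, and a uniform monic polynomial of degree $3L/4$ for the second. A polynomial of each kind can agree at no more than $3L/4$ points. Under either distribution, any $3L/4$ coordinates are uniform. By Hoeffding's inequality, more than $3L/4$ coordinates are observed with probability at most $e^{-L/8}$. ∎

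Take the source to be the equal mixture of these two distributions. The importance weights then lie in $\{0,2\}$, yet estimating them requires exponentially many target examples.

Next, take the score to be the Hamming distance to the first support, which is 1-Lipschitz in $y$. Under the first target the oracle threshold is $0$. If $n\le e^{L/8}/10$, every PAC algorithm nevertheless returns $\hat\tau\ge L/4$ with probability at least $0.9-\delta$. So Theorem 3.5 fails for general Lipschitz scores.

## 5 Conclusion

PAC calibration under label shift remains possible when the classes are too numerous to weight. With factorized features and additive scores, the minimax price of having no target labels is an excess threshold of order $(L/\log n)^{3/4}$.

Our lower bounds use alphabets that grow with $L$, so the best exponent for fixed $K$, including $K=2$, remains open. The numerical constants are large, and we have not evaluated the algorithm empirically. Relaxing conditional independence and Assumption 2.3 are further directions.

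## References

- Azizzadenesheli, K., Liu, A., Yang, F., and Anandkumar, A. (2019). Regularized learning for domain adaptation under label shifts. *ICLR*.
- Batson, J., and Royer, L. (2019). Noise2Self: Blind denoising by self-supervision. *ICML*.
- Carroll, R. J., and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. *JASA*.
- Cook, J. R., and Stefanski, L. A. (1994). Simulation-extrapolation estimation in parametric measurement error models. *JASA*.
- Everink, J. M., Tamo Amougou, B., and Pereyra, M. (2025). Self-supervised conformal prediction for uncertainty quantification in imaging problems. *SSVM*.
- Han, W., Qu, L., Zhou, T., Li, Z., and Liang, L. (2026). The label complexity of useful class-conditional prediction sets under distribution shift. arXiv:2607.18088.
- Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Annals of Statistics*.
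- Li, M., Han, K., and Ma, Y. (2026). From matrix inversion to constraints: Provably tighter confidence regions for importance weights in label shift. arXiv:2609.14802.
- Lipton, Z., Wang, Y.-X., and Smola, A. (2018). Detecting and correcting for label shift with black box predictors. *ICML*.
- Oliveira, N. L., Lei, J., and Tibshirani, R. J. (2024). Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. *Electronic Journal of Statistics*.
- Ordentlich, E. (2013). Denoising as well as the best of any two denoisers. *ISIT*.
- Park, S., Bastani, O., Matni, N., and Lee, I. (2020). PAC confidence sets for deep neural networks via calibrated prediction. *ICLR*.
- Podkopaev, A., and Ramdas, A. (2021). Distribution-free uncertainty quantification for classification under label shift. *UAI*.
- Polyanskiy, Y., Suresh, A. T., and Wu, Y. (2017). Sample complexity of population recovery. *COLT*.
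- Shamir, A. (1979). How to share a secret. *Communications of the ACM*.
- Si, W., Park, S., Lee, I., Dobriban, E., and Bastani, O. (2023). PAC prediction sets under label shift. arXiv:2310.12964.
- Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*.
- Steinhardt, J., and Liang, P. (2016). Unsupervised risk estimation using only conditional independence structure. *NeurIPS*.
- Szarek, S. J. (1991). Condition numbers of random matrices. *Journal of Complexity*.
- Talagrand, M. (1996). How much are increasing sets positively correlated? *Combinatorica*.
- Vovk, V. (2012). Conditional validity of inductive conformal predictors. *ACML*.
- Weissman, T., Ordentlich, E., Seroussi, G., Verdú, S., and Weinberger, M. J. (2005). Universal discrete denoising: Known channel. *IEEE Transactions on Information Theory*.

## A Additional Related Work

**Loss estimation without labels.** Unbiased estimates of the *mean* loss go back to Stein (1981) for Gaussian noise and Weissman et al. (2005) for discrete channels. Masking (Batson and Royer, 2019), added noise (Oliveira et al., 2024) and conditionally independent views (Steinhardt and Liang, 2016) serve the same purpose. A prediction set needs a *quantile* of the loss, which an unbiased estimate does not determine. Li (1989) builds confidence balls from risk estimates for particular shrinkage estimators.

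**Related statistical problems.** Population recovery estimates probabilities of individual label vectors from noisy copies (Polyanskiy et al., 2017). Our score also depends on the noisy input, which is the main difficulty here. Han et al. (2026) study how many *labeled* target examples class-conditional prediction sets require.

**Lower bound techniques.** Priors whose characteristic functions agree near zero are standard in deconvolution (Carroll and Hall, 1988). Our first construction combines them with secret sharing and with the random monotone function of Talagrand (1996). Proposition 4.3 uses the polynomial construction of Shamir (1979).

## B Proof of Lemma 3.1

Given the source labels, all source features are independent. Each row of $\hat{\mathbf C}_l$ has expected $\ell_1$ error at most $\sqrt{K/m}$, and one example changes this error by at most $2/m$. McDiarmid's inequality and a union bound give $\|\hat{\mathbf C}_l-\mathbf C_l\|_\infty\le\eta$ for all $l$, with probability at least $1-\delta$.

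On this event, a Neumann series gives $\|\hat{\mathbf C}_l^{-1}\|_\infty\le2\kappa$. This proves (P1).

The law of $\tilde X$ is $(1-\mu_l(\mathcal X))P_l(\cdot\mid a)+\mu_l$. So (P2) follows from Assumption 2.3 and the triangle inequality.

Finally,
$$\lambda_l(x,a,a')P_l(dx\mid a)=(\mathbf C_l\hat{\mathbf C}_l^{-1})(a,a')\,\mathbf 1\{g_l(x)\ne a'\}\,P_l(dx\mid a').$$
The integral in (P3) is therefore at most $\|\mathbf C_l\hat{\mathbf C}_l^{-1}-I\|_\infty\le2\kappa\eta$. ∎

## C Proof of Lemma 3.2

Abbreviate $v_l=v_l(X_l,Y_l)$ and $\Delta_l=\Delta_l(X,Y_l)$, and define
$$\Phi_\omega(z)=\mathbb E_Q\Big[e^{i\omega s(X,Y)}\prod_{l=1}^L\big(1-z+zv_le^{-i\omega\Delta_l}\big)\Big].$$
Clearly $\Phi_\omega(0)=\psi(\omega)$. Given $Y$, the $v_l$ are independent, with mean $1$ and second moment at most $V^2$. The $\Delta_l$ may be arbitrarily dependent.

**Part 1.** Condition on $Y=y$, and set $A_l=0$ for $l\notin M$. The pairs $(X'_l,A_l)$ are independent across positions. With respect to $P_l(\cdot\mid y_l)$, the feature $X'_l$ has density $1-r+rv_l(\cdot,y_l)$. Moreover,
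$$\big(1-r+rv_l(x,y_l)\big)\,\mathbb E[A_{l,a}\mid X'_l=x]=r\lambda_l(x,y_l,a).$$

Given $X'$, the $A_l$ remain independent, and everything else in (3) is fixed. We integrate out the $A_l$ and then change measure from $X'$ to $X$. This gives
$$\mathbb EW_r(\omega)=\mathbb E_Q\Big[e^{i\omega s(X,g(X))}\prod_l\Big\{1-r+rv_l+(1-r)\sum_a\lambda_l(X_l,Y_l,a)\big(e^{i\omega\Delta_l(X,a)}-1\big)\Big\}\Big].$$

If $\lambda_l(X_l,Y_l,a)$ is replaced by $\mathbf 1\{a=Y_l\}$, the $l$th factor becomes $(1-r)e^{i\omega\Delta_l}+rv_l$. The expectation then becomes $\Phi_\omega(r)$.

The term $a=g_l(X_l)$ vanishes. So the replacement changes the $l$th factor by at most
$$\zeta_l=\sum_{a\ne g_l(X_l)}\big|\lambda_l(X_l,Y_l,a)-\mathbf 1\{a=Y_l\}\big|.$$
This is a function of $(X_l,Y_l)$ whose mean given $Y$ is at most $\zeta$. Expanding the product bounds the total change by
$$\mathbb E\prod_l(1-r+rv_l+\zeta_l)-\mathbb E\prod_l(1-r+rv_l)\le(1+\zeta)^L-1.$$

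**Part 2.** Write a factor in (3) as $1+\xi$, and put $\alpha=B|\omega|/r$. Then $|\xi|\le\alpha$. Since $A_l$ is real,
$$|\operatorname{Re}\xi|\le B\omega^2/(2r)\le\alpha^2/2.$$
Hence $|1+\xi|^2\le1+2\alpha^2$, and
$$\mathbb E|W_r(\omega)|^2\le\mathbb E(1+2\alpha^2)^{|M|}=(1+2r\alpha^2)^L\le\exp(2LB^2\omega^2/r).$$

**Part 3.** Using $|e^{-i\omega\Delta_l}-1|\le|\omega|$, we have
$$\big|1+z(v_le^{-i\omega\Delta_l}-1)\big|^2\le1+2(v_l-1)\operatorname{Re}z+2|z||\omega|v_l+|z|^2(v_l+1)^2.$$
The right side no longer involves $\Delta_l$. These upper bounds are therefore independent given $Y$, and each has conditional mean at most $1+2|z||\omega|+4V^2|z|^2$. By Cauchy–Schwarz,
$$|\Phi_\omega(z)|\le(1+2|z||\omega|+4V^2|z|^2)^{L/2},$$
which gives the claim. ∎

## D Remaining Proofs for Section 3

### D.1 Proof of Lemma 3.3

The $c_j$ are Lagrange weights, so $\sum_jc_jT(\rho_j)=T(0)$ for every polynomial $T$ of degree at most $k$. They satisfy
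$$\sum_j|c_j|\le\sum_{j=0}^k\frac{(2k)^k}{j!(k-j)!}=\frac{(4k)^k}{k!}\le11^k.$$

Note that $\Omega\le1$. On the circle $|z|=100\rho$, Lemma 3.2(3) and (4) give
$$\log|\Phi_\omega(z)|\le\frac{100}{300^{3/2}}\,k+\frac29\,k\le\frac k4.$$
Let $T$ be the Taylor polynomial of $\Phi_\omega$ of degree $k$. Cauchy's estimates give $|\Phi_\omega-T|\le e^{k/4}50^{-k}$ on $[0,2\rho]$. Therefore
$$\Big|\sum_jc_j\Phi_\omega(\rho_j)-\psi(\omega)\Big|\le(11e^{1/4}/50)^k\le e^{-k}.$$

By Lemma 3.2(1), the remaining bias is at most $11^k\cdot2L\zeta\le2(11e^{-4})^k\le e^{-k}$.

Since $\rho_j\ge\rho$, Lemma 3.2(2) gives $\mathbb E|W_{\rho_j}(\omega)|^2\le e^{2k}$. Minkowski's inequality then gives $(\mathbb E|Z(\omega)|^2)^{1/2}\le(11e)^k\le30^k$. ∎

### D.2 Proof of Lemma 3.4

Let $p=\lceil\log(20/\gamma)\rceil$, $q=\lceil10L/w\rceil\ge20$ and $J=p(q-1)$. Then $J\le L\Omega/2$, so $J\le L$ and $\omega_J\le\Omega$.

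Let $T\in[-\pi,\pi]$ have density proportional to the Jackson kernel
$$\Big(\frac{\sin(qt/2)}{q\sin(t/2)}\Big)^{2p},$$
which is a trigonometric polynomial of degree $J$. The kernel is at least $(2/\pi)^{2p}$ for $|t|\le\pi/q$, and at most $(\pi/(q|t|))^{2p}$ on $[-\pi,\pi]$. Thus
$$\mathbb P[|T|>5\pi/q]\le5(\pi/10)^{2p}\le\gamma/4.$$
The variable $U=2LT/\pi$ therefore satisfies $\mathbb P[|U|>w]\le\gamma/4$.

Let $\chi$ have period $4L$, with $\chi=1$ on $(0,2L)$ and $\chi=0$ on $(-2L,0)$. Set $F(t)=\mathbb E\chi(t+U)$. The bounds on the values of $F$ follow from the tail bound for $U$.

The Fourier coefficients of $F$ vanish for $|j|>J$. They satisfy $f_0=1/2$, and $|f_j|\le1/(\pi|j|)$ for $j\ne0$. Hence
$$\sum_j|f_j|\le\tfrac12+\tfrac2\pi(1+\log L)\le\log(4L).\qquad∎$$

### D.3 Proof of Theorem 3.5

By (4), $2w\le\mathcal E$. If $w>L/2$, then $\hat\tau=L$ satisfies (1). Assume now that $w\le L/2$.

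Consider the real or imaginary part of a block mean. By Lemma 3.3 and Chebyshev's inequality, with probability at least $3/4$ it is within $2\cdot30^ke^{-9k/2}\le2e^{-k}$ of its expectation. By Hoeffding's inequality, the median over blocks violates this bound with probability at most $e^{-b/8}\le\delta/(2L)$.

A union bound shows that, with probability at least $1-\delta$,
$$|\hat\psi_j-\psi(\omega_j)|\le(2\sqrt2+2)e^{-k}\le5e^{-k}\quad\text{for all }|j|\le J.$$
On this event, for every $t$,
$$\big|\hat R(t)-\mathbb E_QF(s(X,Y)-t)\big|\le5e^{-k}\log(4L)\le\gamma/4.$$
Lemma 3.4 then gives
$$R(t+w)-\gamma/2\le\hat R(t)\le R(t-w)+\gamma/2\qquad(0\le t\le3L/2).$$

By the right inequality, $t=\tau^*(\varepsilon-\gamma)+w$ is feasible in step 6. So $\hat\tau\le\tau^*(\varepsilon-\gamma)+2w$. By the left inequality, $R(\hat\tau)\le\varepsilon$. ∎

### D.4 Proof of Corollary 3.6

We have $e^{10k}\le\sqrt N$. For large $C$, the bounds on $N$ put $k$ in the range required by Theorem 3.5. They also give
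$$(k+1)\,b\lceil e^{9k}\rceil\le N\le\min\{m,n\}.$$
So there are enough target inputs, and we can reserve a separate source feature of every symbol for every possible probe call. The calls are then independent given the matrices $\hat{\mathbf C}_l$.

Finally,
$$2\kappa\eta L\le C\sqrt{\log(4L/\delta)/N}\le N^{-1/4}\le e^{-4k}.$$
Apply Lemma 3.1 and Theorem 3.5, and take a union bound. ∎

## E Proof of Theorem 4.1

Notation introduced in this appendix is local to it. Put
$$u=\log n+C_0,\qquad j_0=\sqrt{Lu},$$
where $C_0$ is a large absolute constant. Since $2\le n\le\exp(cL^{1/3})$, choosing $c$ small makes $L/u^3$ larger than any prescribed constant.

Let $O$ and $E$ be the sets of observed and erased positions, and write $S=s(X,Y)$. By Hoeffding's inequality, the event
$$\mathcal G=\{\,||O|-L/2|\le j_0\}$$
has probability at least $1-2e^{-2u}$.

### E.1 Two Priors and a Reduction

**Lemma E.1.** There are distributions $\pi_0,\pi_1$ on $\mathbb Z$ such that:

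- $\pi_0[T\ge1]=1/4$ and $\pi_1[T\ge1]=1/2$;
- $\pi_i[|T|>t]\le C/t$ for $t>0$;
- $\operatorname{TV}\big(\pi_0*\mathcal N(0,\sigma^2),\pi_1*\mathcal N(0,\sigma^2)\big)\le Ce^{-\sigma^2/4}$ for $\sigma\ge1$.

*Proof.* Let $f(t)=\big(\sin(\pi t/4)/(\pi t/4)\big)^2$, with $f(0)=1$. Then
$$\sum_{t\in\mathbb Z}f(t)e^{i\omega t}=4(1-2|\omega|/\pi)_+\qquad(|\omega|\le\pi).$$
Evaluating at $0$ and $\pi$ shows that $f$ sums to $2$ over the even integers and to $2$ over the odd integers. Let $\pi_0$ and $\pi_1$ be $f/2$ restricted to the even and the odd integers, respectively. Both are symmetric and $\pi_0(0)=1/2$, so the first two claims follow.

Their characteristic functions agree on $[-\pi/2,\pi/2]$. By Fourier inversion, the smoothed densities differ pointwise by at most
$$\frac1\pi\int_{|\omega|>\pi/2}e^{-\sigma^2\omega^2/2}\,d\omega\le e^{-\sigma^2}.$$
Each smoothed distribution has mass at most $C\sigma/t$ outside $[-t,t]$. Taking $t=e^{\sigma^2/2}$ proves the last claim. ∎

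We use the lemma as follows. Given $I>0$, put
$$h=\frac1{2\sqrt{uI}},\qquad\theta=hT,\qquad T\sim\pi_i.\tag{6}$$
Suppose that we observe $\mathcal N(\theta v,\mathrm{Id})$ for a known vector $v$ with $\|v\|^2\le I$. A sufficient statistic is $T$ plus Gaussian noise of variance at least $4u$. The laws of the observation under the two priors are thus within $Ce^{-u}$ in total variation. The same holds for any randomized function of the observation.

In both constructions, a label is generated by drawing a fresh $\theta$ from (6) and then drawing $Y$ given $\theta$. We will establish two properties, for some $\tau_0\ge0$.

- **(A)** The two laws of $X$ are within $Ce^{-u}\le1/(10n)$ in total variation.
- **(B)** Under either prior, with probability at least $0.99$, the following holds: $S\le\tau_0$ if $\theta\le0$, and $S>\tau_0+\mathcal E$ if $\theta\ge h$.

These properties imply the theorem. Add a dummy symbol that has score zero. Let $Q^i$ use the construction with prior $\pi_i$ with probability $5\varepsilon/2$, and the all-dummy label otherwise. By (B),
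$$Q^0[S>\tau_0]\le0.26\cdot\tfrac52\varepsilon\le\tfrac34\varepsilon,\qquad Q^1[S>\tau_0+\mathcal E]\ge0.49\cdot\tfrac52\varepsilon>\varepsilon.$$

A PAC algorithm must therefore return $\hat\tau>\tau_0+\mathcal E$ with probability at least $1-\delta$ under $Q^1$. By (A), it does so with probability at least $0.9-\delta\ge1/2$ under $Q^0$. Under $Q^0$ we also have $\tau^*(3\varepsilon/4)\le\tau_0$, as required.

### E.2 Proof of Part (a)

**Construction.** Set
$$q=\lfloor\sqrt{L/u}\rfloor,\qquad o=\lceil L/2-j_0\rceil,\qquad \alpha=\binom{o}{q-1}^{-1},\qquad I=4e^8j_0.$$

Declare each $q$-element set $U\subseteq[L]$ *active* independently with probability $\alpha$. An active set has the secret $\xi_U=\operatorname{sign}(\theta+G_U)$, where the $G_U$ are independent standard normal variables. An inactive set has $\xi_U=0$.

Regard $\xi_U$ as an element of $\mathbb Z_3$. Split it into shares $(\xi_{U,l})_{l\in U}$, drawn uniformly subject to having sum $\xi_U$. The symbol at position $l$ is $Y_l=(\xi_{U,l})_{U\ni l}$.

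**Property (A).** If $U\not\subseteq O$, then the observed shares of $U$ are uniform and independent of its secret. So $X$ can be simulated from $O$, the list of active subsets of $O$, and the values $\theta+G_U$ for those subsets. The law of the first two does not depend on $\theta$.

On $\mathcal G$, we use $o-q\ge L/4$ and $qj_0\le L$ to bound the expected number of active subsets of $O$:
$$\alpha\binom{|O|}q\le\frac Lq\,\frac{\binom{|O|}{q-1}}{\binom{o}{q-1}}\le\frac Lq\Big(1+\frac{8j_0}L\Big)^q\le2e^8j_0.$$
By the Chernoff bound, their number exceeds $I$ with conditional probability at most $e^{-u}$. The consequence of Lemma E.1 stated after (6) now gives (A).

**Property (B).** For $l\in E$, the pair $(x,y_l)$ determines the secrets of all sets $U$ with $U\setminus O=\{l\}$. Let $\beta_l\in\{-1,1\}$ be the first nonzero secret among them, in a fixed order. Put $\beta_l=0$ if there is none, or if $l\in O$. Define
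$$s_l(x,y_l)=(1+\beta_l)/2.$$

Different erased positions use disjoint families of sets. Hence the $\beta_l$ are independent given $(\theta,O)$, and $S$ has conditional variance at most $L/4$.

If $\theta\le0$, the conditional mean of $S$ is at most $L/2$.

Now let $\theta\ge h$. On $\mathcal G$ there are at least $L/4$ erased positions, and each has an active set in its family with probability at least $1-1/e>0.6$. Also $\mathbb E\operatorname{sign}(\theta+G_U)\ge h/2$. So the conditional mean of $S$ is at least $L/2+3\mathcal E$, where
$$\mathcal E=Lh/80\asymp(L/u)^{3/4}.$$

By Chebyshev's inequality, $S$ deviates from its conditional mean by $\mathcal E$ or more with probability at most $C\sqrt{u^3/L}$. This proves (B) with $\tau_0=L/2+\mathcal E$. ∎

### E.3 Proof of Part (b)

We use two facts about matrices with independent standard normal entries. A superscript $+$ denotes the pseudoinverse.

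- **(F1)** If $H$ is $p\times p'$ with $p\ge p'+2$, and $G$ is an independent standard normal vector, then $\|H^+G\|^2$ is distributed as $\chi^2_{p'}/\chi^2_{p-p'+1}$ with independent numerator and denominator. In particular, $\mathbb E\|H^+\|_F^2=p'/(p-p'-1)$. This is the classical inverse Wishart identity.
- **(F2)** (Szarek, 1991.) If $H$ is $p\times p$ and $1\le d\le p/2$, then its $d$th smallest singular value is at most $Cd/\sqrt p$ with probability at least $1-Ce^{-cd^2}$.

**Construction.** Let $p=\lceil L/2+2j_0\rceil$ and $I=12j_0$. Draw a $p\times L$ standard normal matrix $H$ and a standard normal vector $\varphi\in\mathbb R^p$. We average over $(H,\varphi)$ for now and fix them at the end. Start with the real-valued label
$$Y=H^+(\theta\varphi+G)+\xi,$$
where $G$ and $\xi$ are independent standard normal vectors in $\mathbb R^p$ and $\ker H$.

Write $H_E$ and $H_O$ for the submatrices of erased and observed columns. On $\mathcal G$, the number $j=p-|E|$ lies in $[j_0,4j_0]$.

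**Property (A).** Work on $\mathcal G$. Let $e\in\mathbb R^L$ equal $H_E^+\varphi$ on $E$ and zero on $O$. Put
$$v_1=\varphi-He,\qquad v_2=H^+He-e\in\ker H.$$
Then $H^+v_1+v_2=H^+\varphi-e$, which agrees with $H^+\varphi$ on $O$. Thus, given $(H,\varphi,O)$, the observation $Y_O$ is a function of $(G+\theta v_1,\ \xi+\theta v_2)$.

Given $O$, we have $\|v_1\|^2\sim\chi_j^2$ and $\|v_2\|\le\|H_E^+\varphi\|$. By (F1) and chi-squared tail bounds,
$$\|v_1\|^2+\|v_2\|^2\le8j_0+4L/j_0\le I,$$
except with probability $3e^{-cj_0}\le e^{-u}$. So the total variation distance in (A), averaged over $(H,\varphi)$, is at most $Ce^{-u}$.

**The score.** Let $d=\lceil(80/h)^2\rceil\asymp uj_0$. On $\mathcal G$ we have $j\le d\le p/4$, since $L/u^3$ is large. Let $\Pi$ be the projection onto the left singular vectors of $H_E$ that belong to its $d$ smallest positive singular values. Define two vectors in $\mathbb R^E$:
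$$z=H_E^\top\Pi\varphi,\qquad r=Y_E+H_E^+H_OY_O=H_E^+(\theta\varphi+G).$$
The vector $z$ is determined by the input, and $r_l$ is determined by the input and $Y_l$. They satisfy
$$\langle z,r\rangle=\theta\|\Pi\varphi\|^2+\langle\Pi\varphi,G\rangle.\tag{7}$$

Under either prior, with probability at least $0.9995$, the event $\mathcal G$ and all of the following hold.

1. We have $|\theta|\le1$, $\ d/2\le\|\Pi\varphi\|^2\le2d$, and $|\langle\Pi\varphi,G\rangle|\le8\sqrt d$. This follows from Lemma E.1 and Gaussian tail bounds.
2. We have $\|r\|^2\le8L/j_0$. This follows from (F1), because $\theta\varphi+G\sim\mathcal N(0,(1+\theta^2)\mathrm{Id})$ given $\theta$.
3. We have $\|z\|\le Cd^{3/2}/\sqrt L$. To see this, append $j$ independent columns to make $H_E$ square. The $d$th smallest singular value of $H_E$ is at most the $(d+j)$th smallest singular value of the square matrix. By (F2), that is at most $Cd/\sqrt L$.
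4. The largest absolute entry of each of $z$ and $r$ is at most $C\sqrt{(\log L)/L}$ times its Euclidean norm. Indeed, the law of $H_E$ is invariant under right rotations, so each vector has a uniformly distributed direction.

On this event, for a suitable constant $C$,
$$\max_{l\in E}|z_lr_l|\le D:=\frac{Cd^{3/2}\log L}{L\sqrt{j_0}}.$$
For $l\in E$, let $s_l$ be $\tfrac12+z_lr_l/(2D)$ clipped to $[0,1]$. Set $s_l=\tfrac12$ if $l\in O$ or if $\mathcal G$ fails.

**Property (B).** On the event above, no term is clipped, so $S=L/2+\langle z,r\rangle/(2D)$. Put
$$\mathcal E=\frac{4\sqrt d}{D}\asymp\frac{L^{3/4}}{u^{5/4}\log L},$$
which exceeds $1$. By (7) and $h\sqrt d\ge80$,
$$S\le L/2+\mathcal E\ \text{ if }\theta\le0,\qquad S\ge L/2+4\mathcal E\ \text{ if }\theta\ge h.\tag{8}$$

**A finite alphabet.** Round each $Y_l$ to the nearest point of $L^{-4}\mathbb Z\cap[-L,L]$, and compute the score from the rounded values. Including the dummy symbol, this gives $K\le L^6$. Rounding acts on each position separately, so it cannot increase the distance in (A).

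Except with an additional probability of at most $0.0005$, we have $\max_l|Y_l|\le L$, and the operator norms of $H$ and $H_E^+$ are at most $L$. This follows from (F1) and standard bounds on the extreme singular values of $H$.

Rounding then changes $r$ by at most $2L^{-3/2}$ in Euclidean norm. Since $\|z\|/D\le C\sqrt{Lj_0}\le L$, it chang$S$ by less than $1$. So (8) gives (B) with $\tau_0=L/2+2\mathcal E$. The failure probability, averaged over $(H,\varphi)$, is at most $0.001$ under each prior.

By Markov's inequality, there is a fixed pair $(H,\varphi)$ for which the total variation distance and both failure probabilities are at most four times their averages. For that pair, (A) and (B) both hold. ∎
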